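\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\title{Tempered Particle Filtering of High-Dimensional State-Space Models without Lag Bias:\\ A Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online filtering of state-space models whose hidden state has a large dimension $d$. The lagged particle filter of Ruzayqat et al.\ is stable as $d\to\infty$ when all but finitely many coordinates are independent, but its target is biased. Its authors conjectured that a tempered particle filter with exact targets collapses unless the whole path is updated. We determine how much of the path has to be updated. For a filter with exact targets, $N$ particles, $K$ temperatures per observation and moves on the last $L$ states, we bound the mean square error by
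$$N^{-1}\exp\{C(1+d/K+d\rho^{2L})\},$$
where $\rho<1$ is a forgetting rate. The bound has no bias term, is non-asymptotic and uniform in time, and covers every bounded function of the full state. All coordinates may interact weakly, on an arbitrary graph. Conversely, we prove that there are product models on which the filter collapses unless $N\ge\exp(c\,d\rho^{2L})$, even with perfectly mixing moves. The worst-case threshold for dimension-free stability is therefore $L=\log d/(2\log(1/\rho))+\mathcal O(1)$.

\medskip\noindent\textbf{Keywords}: Filtering, Sequential Monte Carlo, Tempering, Weight Collapse, High-Dimensional Particle Filter.
\end{abstract}

\section{Introduction}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $\X=E^d$, started at a fixed point $x_0$. Here $E$ is a Polish space with a reference probability measure $\mu$, and the chain has transition density $f$ with respect to $\mu^{\otimes d}$. Given the chain, the observations $\{Y_n\}_{n\ge1}$ are independent with densities $g(X_n,\cdot)$. For a fixed data record, the smoothing density is
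$$
\pi_n(x_{1:n})=\frac1{\mathcal Z_n}\prod_{t=1}^nf(x_{t-1},x_t)g(x_t,y_t),
$$
where $\mathcal Z_n$ is the likelihood of $y_{1:n}$. The filter $\pi_{(n)}$ is the marginal of $x_n$. We wish to estimate $\pi_{(n)}(\varphi)$ at a cost per observation that is bounded in $n$ and polynomial in $d$.

Standard sequential Monte Carlo (SMC) methods can need a number of particles exponential in $d$ \cite{bbl}, even with the optimal proposal \cite{sbm}. One remedy is to introduce each observation gradually and to move the particles by Markov chain Monte Carlo (MCMC) along the way \cite{gb,gc,neal}. For static product targets, $d$ temperatures stabilize the weights \cite{bcj}. The filtering version of this result \cite[Section 5]{bcjw} updates the entire path, so it is not online.

Ruzayqat, Er-Raiy, Beskos, Crisan, Jasra and Kantas \cite{lpf} obtain an online method by replacing $\pi_n$ with a lagged law, under which the recent states are independent of the earlier ones. Their main result \cite[Propositions 3.1--3.2 and Section 3.4]{lpf} concerns models in which $m$ coordinates interact and the others are independent. For fixed $n$, $N$ and a test function of finitely many coordinates, it bounds the limit as $d\to\infty$ of the mean square error (MSE) by $C_n/N$ plus a bias term. The bias is exponentially small in the lag but does not decrease with $N$. In \cite[Section 1]{lpf} the change of target is motivated by a conjecture: with exact targets, the algorithm collapses as $d$ grows if it does not update the entire path.

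The closest error bounds for interacting coordinates are those of Rebeschini and van Handel \cite{rvh,rvh2} for the block particle filter. They concern local marginals and contain a localization bias, and the variance term is exponential in the block size. Resampling a window of recent states under exact targets is the block sampling idea of \cite{dbs}. We are not aware of a previous analysis of how the window has to grow with $d$. Finite-sample bounds for SMC samplers \cite{lcv,mms} require kernels that mix on the whole space, which kernels confined to a window cannot do.

We keep the exact targets and move only the last $L$ states. Our contributions are as follows.
\begin{itemize}
\item An MSE bound $e^{C\Lambda}/N$, with $\Lambda=1+d/K+d\rho^{2L}$ (Theorem \ref{th:upper}). It removes from the result of \cite{lpf} the bias term, the limit in $d$, the dependence on $n$, the restriction to finitely many coordinates, and the product structure. We also bound the variance of the unbiased likelihood estimate.
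\item A lower bound with the same exponent $d\rho^{2L}$ (Theorem \ref{th:lower} and Section \ref{sec:two}). For the non-adaptive schedule analysed in \cite{lpf} and Gibbs moves, this proves the conjectured collapse for every fixed window. The two bounds together show that the collapse stops at a window of length $\log d/(2\log(1/\rho))$, whatever the length of the path.
\end{itemize}
The classical time-uniform argument \cite{dmg} uses the total oscillation of the log-weights. Even with perfect tempering it leads to the exponent $d\rho^L$, which is of order $\sqrt d$ at the threshold. The main new step is Lemma \ref{lem:pair}, which shows that the difference between two particles stays concentrated under repeated selection, uniformly in time and in $N$.

Section \ref{sec:alg} describes the algorithm, Section \ref{sec:theory} contains the assumptions and results, and Section \ref{sec:ex} gives examples. Section \ref{sec:disc} discusses limitations. The longer proofs are in the Appendix.

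\paragraph{Notation}
We write $\osc F=\sup F-\inf F$. For $F:\X\to\mathbb R$, $\delta_jF$ is the largest change in $F$ caused by changing coordinate $j$ alone, and $\|\delta F\|_1$, $\|\delta F\|_2$ are the norms of the vector $\delta F=(\delta_jF)_{j\le d}$. Total variation (TV) distance takes values in $[0,1]$. Subscripts of states denote time and superscripts denote coordinates. We put $\psi_n=\log g(\cdot,y_n)$. Test functions and $\psi_n$ are applied to a path through its last state.

\section{A Windowed Particle Filter}\label{sec:alg}

\subsection{Objective}

Fix $L\ge1$ and put $k_n=\max(n-L,0)$. At time $n$ the algorithm may change only the \emph{window} $x_{k_n+1:n}$. We call $x_{k_n}$ the \emph{boundary}, and the trajectory of one coordinate in the window a \emph{column}. Earlier states need not be stored. Different particles have different boundaries, which affect the weights and which no MCMC move can alter. We have to control this effect.

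\subsection{The Sequence of Target Distributions}

For $k<n$ and $s\in[0,1]$ define the conditional laws
$$
\pi^k_{n,s}(x_{k+1:n}\mid x_k)\propto e^{s\psi_n(x_n)}\prod_{t=k+1}^nf(x_{t-1},x_t)\prod_{t=k+1}^{n-1}e^{\psi_t(x_t)}.
$$
For $s=1$ this is a conditional law of the exact smoother. Let $P_{n,s}$ be a Markov kernel on the window which, for each boundary $x$, preserves $\pi^{k_n}_{n,s}(\cdot\mid x)$. The predictive likelihood of $y_n$ given the boundary is
$$
c_n(x)=\pi^{k_n}_{n,0}(e^{\psi_n}\mid x).
$$

\subsection{Algorithm}

\begin{alg}\label{alg}
The inputs are integers $N,L,K\ge1$ and $b\ge0$. Set $\pi_0^N=\delta_{x_0}$. At time $n\ge1$, do the following independently for $i=1,\dots,N$.
\begin{enumerate}
\item Draw a parent from $\pi^N_{n-1}$, copy its path, and append $x_n\sim f(x_{n-1},\cdot)$.
\item Apply $P_{n,0}$ $b$ times and call the result $\Xi_0$.
\item For $m=1,\dots,K$ draw $\Xi_m\sim P_{n,m/K}(\Xi_{m-1},\cdot)$.
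\item Return the path $X^{(i)}(n)=\Xi_K$ and the weight $W_n^{(i)}=\exp\{K^{-1}\sum_{m=0}^{K-1}\psi_n(\Xi_m)\}$.
\end{enumerate}
Then set
$$
\pi_n^N=\frac{\sum_iW_n^{(i)}\delta_{X^{(i)}(n)}}{\sum_iW_n^{(i)}},\qquad
\mathcal Z_n^N=\prod_{p=1}^n\frac1N\sum_iW_p^{(i)}.
$$
\end{alg}

With $K=d$ and $b=0$ this is \cite[Algorithm 2]{lpf} run with exact targets; the window there has $L+1$ states. Our upper bound uses $b$ of order $d$, which leaves the order of the cost unchanged.

We use the annealed importance sampling identity \cite{neal}: if the window of $\Xi_0$ has law $\pi^{k_n}_{n,0}(\cdot\mid x)$, then
\begin{equation}\label{eq:ais}
\E[W F(\Xi_K)]=c_n(x)\,\pi^{k_n}_{n,1}(F\mid x).
\end{equation}
It follows by induction on the temperature index from the invariance of the kernels.

\section{Theoretical Results}\label{sec:theory}

\subsection{Interacting Targets}

A \emph{mixed difference} of a function $H$ in two of its arguments is an expression
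$|H(u,v)-H(u',v)-H(u,v')+H(u',v')|$, with the other arguments held fixed.

\begin{ass}\label{ass}
There are $C_0,\Delta<\infty$ and a symmetric nonnegative matrix $J$ with zero diagonal such that the functions $H(x,z)=\log f(x,z)$ and $H(x,z)=\log f(x,z)+\psi_n(z)$, $n\ge1$, have the following properties.
\begin{itemize}
\item[i)] Changing one pair $(x^j,z^j)$ changes $H$ by at most $C_0$.
\item[ii)] The mixed differences of $H$ in $x^j$ and $z^j$ are at most $\Delta$.
\item[iii)] For $i\ne j$, the mixed differences of $H$ in the pairs $(x^i,z^i)$ and $(x^j,z^j)$ are at most $J_{ij}$.
\end{itemize}
\end{ass}

Put $r=\tanh(\Delta/4)$ and $\theta=\max_i\sum_jJ_{ij}$. Thus $r$ measures the memory of one coordinate, and $\theta$ its total interaction with the others. If $\theta=0$ the model is a product over coordinates. We also assume the following.

\begin{itemize}
\item[(\textbf{A1})] There is $\rho\in(0,1)$ with $\rho\ge r$ and $\theta\le(\rho-r)(1-\rho)/6$.
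\item[(\textbf{A2})] One of the following holds.
\begin{itemize}
\item[(a)] $P_{n,s}$ is a Gibbs sweep: it redraws columns $1,\dots,d$ in turn from their conditional laws.
\item[(b)] $\theta=0$ and $P_{n,s}$ is a product over columns. Its $j$th factor may depend on $x^j_{k_n}$ and preserves the $j$th factor of the target. For each $n,s,j$ and $x^j_{k_n}$, all rows of this factor dominate $\alpha\zeta$ for some probability measure $\zeta$, where $\alpha>0$ is fixed.
\end{itemize}
\end{itemize}

Throughout, $C$ and $c$ are positive constants that depend only on $C_0$, $\rho$ and, in case (b), $\alpha$. They may change from line to line.

\begin{rem}
Our proofs allow $E$ and $\mu$ to depend on the coordinate. After its first $m$ coordinates are merged into one, a model satisfying Assumption 3.1 and (A3) of \cite{lpf} satisfies Assumption \ref{ass} with $\theta=0$. Then (A1) holds for any $\rho\in(0,1)$ with $\rho\ge r$, however long the memory. Case (b) is the minorization condition of \cite{lpf}, imposed on our kernels with a constant uniform in time. The continuity of the kernels in the temperature, also assumed there, is not needed.
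\end{rem}

\subsection{Error Analysis for the Windowed Particle Filter}

Define the effective dimension
$$
\Lambda=1+\frac dK+d\rho^{2L}.
$$

\begin{theorem}\label{th:upper}
Suppose that Assumption \ref{ass} and (A1)--(A2) hold. There is $C<\infty$ such that, for all $d,L,K,N,n\ge1$, all $b\ge C(d+\log L)$ and all bounded measurable $\varphi:\X\to\mathbb R$:
\begin{itemize}
\item[i)] $\displaystyle \E\big|\pi_n^N(\varphi)-\pi_{(n)}(\varphi)\big|^2\le\frac{e^{C\Lambda}}N\,\|\varphi\|_\infty^2$;
\item[ii)] $\displaystyle \E\,\mathcal Z_n^N=\mathcal Z_n$ and $\displaystyle\Var\big(\mathcal Z_n^N/\mathcal Z_n\big)\le\Big(1+\frac{e^{C\Lambda}}N\Big)^n-1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The estimator in \cite{lpf} averages $\varphi$ over $N$ independent draws from the weighted sample. Doing so here adds between $0$ and $\|\varphi\|_\infty^2/N$ to the MSE, so our upper and lower bounds apply to that estimator too.

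\subsection{Error Analysis for Short Windows}

Suppose that $\theta=0$. A Gibbs sweep is then an exact independent draw of the window, so any collapse cannot be due to slow mixing. The predictive likelihood factorizes as $c_n(x)=\prod_jc_n^j(x^j)$. Set
$$
V_n=\sum_{j=1}^d\Var_\mu(\log c_n^j).
$$
Let $w_n^i$ be the total normalized weight at time $n$ of the particles whose parent is particle $i$. Two independent draws from $\pi_n^N$ have the same parent, and hence the same $x_{0:n-L}$, with probability $\sum_i(w_n^i)^2$.

\begin{theorem}\label{th:lower}
Suppose that Assumption \ref{ass} holds with $\theta=0$, that the kernels are Gibbs sweeps, and that $K\ge d$ and $b\ge0$. There are $C,c>0$, depending only on $C_0$, such that:
\begin{itemize}
\item[i)] For every $n>L$ with $V_n>0$,
$$
\E\Big[1-\sum_i(w_n^i)^2\Big]\le C\sqrt{\frac{\log(2N)}{V_n}}.
$$
\item[ii)] If $\log(2N)\le cV_{L+1}$, then for every bounded $\varphi$ that depends on one coordinate,
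$$
\E\big|\pi^N_{L+1}(\varphi)-\pi_{(L+1)}(\varphi)\big|^2\ge c\Var_\mu(\varphi).
$$
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In the models of \cite{lpf} all but $m$ coordinates are identical. For fixed $L$, $V_n$ then grows linearly in $d$, unless their predictive likelihood is almost everywhere constant. So whenever $\log N=o(d)$, one parent takes all the weight in the limit, and at time $L+1$ the MSE stays above a constant that does not depend on $N$. This is the collapse conjectured in \cite{lpf}.

Further moves after resampling restore accuracy up to a bias. The next observation is elementary and is close in spirit to the practical filter of \cite{psm}.

\begin{prop}\label{prop:short}
Suppose that Assumption \ref{ass} and (A1)--(A2) hold, and let $K\ge1$, $b\ge0$. Draw $N$ paths from $\pi_n^N$, apply $P_{n,1}$ $b'$ times to each independently, and let $\widetilde\pi_n^N$ be the empirical measure of the results. Then
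$$
\E\big|\widetilde\pi_n^N(\varphi)-\pi_{(n)}(\varphi)\big|^2\le\frac{\|\varphi\|_\infty^2}N+\|\delta\varphi\|_1^2\,\big(2\rho^L+e^{-cb'}\big)^2.
$$
\end{prop}

\begin{proof}
Condition on the resampled paths. The $N$ values of $\varphi$ are independent. For a path with boundary $x$, the mean is within $e^{-cb'}\|\delta\varphi\|_1$ of $\pi^{k_n}_{n,1}(\varphi\mid x)$. This follows from Lemma \ref{lem:slab}(iii) in case (a), and by coupling each column in case (b). If $k_n=0$, this conditional expectation equals $\pi_{(n)}(\varphi)$. Otherwise its oscillation in $x$ is at most $2\rho^L\|\delta\varphi\|_1$ by Lemma \ref{lem:slab}(i), and $\pi_{(n)}(\varphi)$ is an average of its values.
\end{proof}

\subsection{Total Error and Cost}

As in \cite{lpf}, we count one application of a kernel as $\mathcal O(dL)$ operations.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{th:upper}, let $d\ge2$ and take
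$$
K=d,\qquad L=\Big\lceil\frac{\log d}{2\log(1/\rho)}\Big\rceil,\qquad b=\lceil C(d+\log L)\rceil .
$$
Then the MSE is at most $C\|\varphi\|_\infty^2/N$ for all $d$, $n$, $N$ and all bounded $\varphi$ on $\X$. The relative variance of $\mathcal Z_n^N$ is at most $Cn/N$ when $N\ge n$. The cost per observation is $\mathcal O(Nd^2\log d)$.
\end{cor}

\begin{proof}
These choices give $\Lambda\le3$ and $K+b=\mathcal O(d)$.
\end{proof}

At equal window lengths the order of the cost is that of \cite{lpf}. Here, however, the window is chosen once, and any accuracy is reached by increasing $N$ alone.

If one only asks for an MSE of $\epsilon^2$ for a function of a fixed number of coordinates, the weights are unnecessary. Proposition \ref{prop:short}, with $K=1$, $b=0$ and $L,b'$ of order $|\log\epsilon|$, costs $\mathcal O(d\epsilon^{-2}|\log\epsilon|^2)$ per observation. The corresponding cost in \cite{lpf} is $\mathcal O(d^2\epsilon^{-2}|\log\epsilon|)$. This cheaper route ties the window to the accuracy and gives no control of the likelihood estimate.

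\section{Examples}\label{sec:ex}

\subsection{A Two-State Model}\label{sec:two}

Let $E=\{-1,1\}$, let $\mu$ be uniform, and let
$$
f(x,z)=\prod_j(1+\rho x^jz^j),\qquad \psi_n(x)=\sum_jy_n^jx^j+\text{const},\qquad |y_n^j|\le1.
$$
This corresponds to observing each coordinate in standard Gaussian noise. Here $\theta=0$ and $\Delta=4\operatorname{artanh}\rho$, so $r=\rho$. For the record with $y^j_{L+1}=1$ for all $j$ and all other entries zero, $c^j_{L+1}(x)$ is proportional to $1+\rho^Lx\tanh1$. Hence
$$
V_{L+1}=d\,\operatorname{artanh}^2(\rho^L\tanh1)\ge d\rho^{2L}/2.
$$
Take $K=d$ and $b$ as in Theorem \ref{th:upper}. By Theorems \ref{th:upper} and \ref{th:lower}, the number of particles needed for a small constant MSE, uniformly over times and records, is $\exp\{\Theta(d\rho^{2L})\}$ once $d\rho^{2L}$ is large. In particular we obtain the following.

\begin{cor}
In this model let $L=L(d)$. The MSE tends to zero as $N\to\infty$, uniformly in $d$, $n$, the record and $\|\varphi\|_\infty\le1$, if and only if
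$$
\inf_d\Big\{L(d)-\frac{\log d}{2\log(1/\rho)}\Big\}>-\infty.
$$
\end{cor}

The bias of the lagged target is visible in the same model. If $y_1^j=1$ and all later entries vanish, the filter mean of $x^j_{L+1}$ is $\rho^L\tanh 1$. The lagged law of \cite{lpf}, restarted from the uniform distribution, has mean zero.

\subsection{Interacting Models}

Consider a graph whose closed neighbourhoods have at most $D$ vertices. Let
$f(x,z)=\prod_jq^j(x^j,z^j)e^{U_j(x,z^j)}$, where $U_j$ depends on $x$ through the neighbourhood of $j$ and $|U_j|\le u$. Let $g$ be a product. Suppose that $q^j$ and the factors of $g$ have uniformly bounded logarithms. Then $\theta\le4D^2u$, so (A1) holds for small $u$. This is the class of models considered in \cite{rvh2}.

The graph need not be sparse. With $E$ and $\psi_n$ as in Section \ref{sec:two}, let
$$
f(x,z)=\prod_j\frac{\exp\{z^j(\beta x^j+(Bx)^j)\}}{\cosh(\beta x^j+(Bx)^j)},
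$$
where $\beta\ge0$ and $B$ has zero diagonal and absolute row and column sums at most $u$. Then $r=\tanh\beta$ and $\theta\le8(1+\beta)u+4u^2$. For dense $B$, the cost of a sweep is multiplied by the cost of evaluating $(Bx)^j$.

\section{Discussion}\label{sec:disc}

Tempering reduces the effective dimension of an observation from $d$ to $d/K$, except for the part $d\rho^{2L}$ carried by the boundary. A window of logarithmic length makes this part bounded, with no change of target.

The results have several limits. Interactions between coordinates must be weak. When they are present we use exact column updates, which are available by forward--backward sampling for finite $E$ but are an idealization for general $E$. The upper bound uses $\mathcal O(d+\log L)$ preliminary moves. The lower bound concerns Algorithm \ref{alg} with Gibbs sweeps, and is not a complexity bound for all filters. The threshold is sharp in the worst case over records, and a particular record may forget faster than $\rho$. We do not treat adaptive temperatures or resampling between temperatures.

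\appendix

\section{Technical Results}

We use two standard facts. First, if the log-ratio of two probability densities has oscillation at most $D$, then
\begin{equation}\label{eq:tanh}
\text{their TV distance is at most }\tanh(D/4)\le D/4.
\end{equation}
Indeed, the ratio has mean one and lies in some interval $[u,ue^D]$. By convexity the distance is at most $(1-u)(ue^D-1)/(u(e^D-1))$, which is largest at $u=e^{-D/2}$. Second, Birkhoff's theorem \cite{birk} states that if the log-ratio of any two rows of a positive kernel $Q$ has oscillation at most $D$, then for positive $F,F'$,
\begin{equation}\label{eq:birk}
\osc\log(QF/QF')\le\tanh(D/4)\,\osc\log(F/F').
\end{equation}

Let $\mathcal H$ be the set of functions with properties i)--iii) of Assumption \ref{ass}. It is convex and contains $0$. Note that $\delta_j\psi_n\le2C_0$. Fix $k<n$. A \emph{slab law} is a law of $x_{k+1:n}$, indexed by the boundary $x_k$, with density proportional to
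$$
\exp\Big\{\sum_{t=k+1}^nH_t(x_{t-1},x_t)+H_{n+1}(x_n,z)\Big\},\qquad H_t\in\mathcal H,\quad z\in\X\text{ fixed}.
$$
Each $\pi^k_{n,s}$ is a slab law. Put $\vartheta=(1-\rho)/4$.

The next lemma uses Dobrushin's method of tracking oscillations \cite{foll}. Updating stretches of one coordinate's trajectory follows \cite{rvh2}, and the concentration bound is of the type proved in \cite{kul}.

\begin{lem}\label{lem:slab}
Let $\Xi_0$ have a slab law with boundary $x$. For $1\le m\le K$, where $K\ge0$, obtain $\Xi_m$ from $\Xi_{m-1}$ by a Gibbs sweep for some slab law with the same boundary. Let $F=\sum_{m=0}^KF_m(\Xi_m)$, where $F_m$ is a bounded function of the state at one time $t_m\in(k,n]$. Under (A1):
\begin{itemize}
\item[i)] In both the $\ell^1$ and the $\ell^2$ norm, the function $x\mapsto\E_xF$ satisfies
$$
\|\delta(\E_\cdot F)\|\le\frac{1+\vartheta}{1-\vartheta}\sum_m\rho^{t_m-k}\|\delta F_m\|.
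$$
\item[ii)] $\log\E_x\exp(F-\E_xF)\le\frac12\sum_m\|\delta F_m\|_2^2$.
\item[iii)] For a bounded function $V$ of $x_{k:n}$, let $\delta_{j,t}V$ be its oscillation in $x_t^j$. Applying a sweep to $V$ multiplies $\sum_j\sum_{t>k}\delta_{j,t}V$ by at most $1/3$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{One column.} Given everything else, column $j$ is a Markov chain. By \eqref{eq:tanh}, any two rows of one of its forward or backward transitions are within TV distance $r$. If $x_k^j$ is changed, the two conditional laws can therefore be coupled to disagree at time $s$ with probability at most $r^{s-k}$.

Suppose instead that $x_t^i$ is changed, where $i\ne j$ and $k\le t\le n$. The log-ratio of the two conditional densities depends only on $x^j_{t-1:t+1}$ and has oscillation at most $2J_{ij}$. Couple those of these variables that lie in the window maximally, and then couple the common transitions outwards in both directions. The columns disagree at time $s$ with probability at most $\frac12J_{ij}r^{(|s-t|-1)_+}$.

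If $\theta=0$ put $A=0$. Otherwise put $A=\chi J$, where
$$
\chi=\frac12\sum_{t\in\mathbb Z}r^{(|t|-1)_+}\rho^{-|t|}=\frac12+\frac1{\rho-r}\le\frac3{2(\rho-r)}.
$$
By (A1), the row and column sums of $A$ are at most $\vartheta$, and so are its $\ell^1$ and $\ell^2$ operator norms. For $\lambda\in\{\rho,1\}$ set $\sigma_j(V)=\sum_{t>k}\lambda^{t-k}\delta_{j,t}V$, and let $G_j$ be the update of column $j$. The couplings give
\begin{gather}
\sigma_j(G_jV)=0,\qquad \sigma_i(G_jV)\le\sigma_i(V)+A_{ij}\sigma_j(V)\quad(i\ne j),\label{eq:d1}\\
\delta_{i,k}(G_jV)\le\delta_{i,k}V+(I+A)_{ij}\,\sigma_j(V)\quad(\text{all }i).\label{eq:d2}
\end{gather}

\emph{Proof of iii).} Take $\lambda=1$, and let $e^j$ be the value of $\sigma_j$ just before $G_j$ is applied. By \eqref{eq:d1}, $e\le\sigma(V)+Ae$, and after the sweep the vector $\sigma$ is at most $Ae$. The claim follows because $\vartheta/(1-\vartheta)\le1/3$.

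\emph{Proof of i) and ii).} Replace $\Xi_0$ by the result of finitely many sweeps for its slab law, started at a fixed configuration. Index these sweeps by $m\le0$, and put $F_m=0$ for $m<0$. By iii), the resulting law converges in TV to the slab law as the number of sweeps grows. It is thus enough to prove the bounds for this chain.

Let $V$ be the conditional expectation, given the current configuration, of the terms of $F$ not yet collected. Read the chain backwards, so that $V$ is built by adding $F_K$, applying the updates of sweep $K$, adding $F_{K-1}$, and so on. Let $e_m^j$ be the value of $\sigma_j(V)$ just before $G_j$ of sweep $m$ is applied, with $e_{K+1}=0$. Since $\sigma_j$ was last zero, $F_m$ has been added and each other $G_i$ has been applied at most once, in sweep $m$ or $m+1$. Hence
\begin{equation}\label{eq:e}
e_m\le\lambda^{t_m-k}\delta F_m+A'e_m+A''e_{m+1},
\end{equation}
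where $A'$ and $A''$ are the two triangular parts of $A$.

Take $\lambda=\rho$ and sum \eqref{eq:e} over $m$. This gives $\|\sum_me_m\|\le(1-\vartheta)^{-1}\sum_m\rho^{t_m-k}\|\delta F_m\|$. By \eqref{eq:d2}, $\delta(\E_\cdot F)\le(I+A)\sum_me_m$, which proves i).

Take $\lambda=1$ and the $\ell^2$ norm of \eqref{eq:e} over $(m,j)$. As $2\vartheta\le1/2$, we get $\sum_m\|e_m\|_2^2\le4\sum_m\|\delta F_m\|_2^2$. The increment of the Doob martingale of $F$ at update $j$ of sweep $m$ has conditional range at most $e_m^j$. Hoeffding's lemma bounds the left side of ii) by $\frac18\sum_m\|e_m\|_2^2$.
\end{proof}

\begin{lem}\label{lem:forget}
Let $k\le p<n$. Under Assumption \ref{ass} and (A1):
\begin{itemize}
\item[i)] The conditional likelihood $\bar h(x)$ of $y_{p+1:n}$ given $X_k=x$ and $y_{k+1:p}$ satisfies $\|\delta\log\bar h\|_2\le C\sqrt d\,\rho^{p+1-k}$.
\item[ii)] Let $\Pi_x$ be the law of $x_n$ under $\pi^k_{n,1}(\cdot\mid x)$. Then $\|\Pi_x-\Pi_{x'}\|_{\rm TV}\le C\sqrt d\,\rho^{n-k}$ for all $x,x'$.
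\end{itemize}
\end{lem}

\begin{proof}
Differentiating the normalizing constants in $s$ gives
$\log\bar h(x)=\sum_{t=p+1}^n\int_0^1\pi^k_{t,s}(\psi_t\mid x)\,ds$.
Part i) follows from Lemma \ref{lem:slab}(i) with $K=0$.

For ii), let $F=\log(d\Pi_x/d\Pi_{x'})$. We claim that $\delta_jF\le C\rho^{n-k}$. If $n=k+1$, this holds because $\delta_jF\le2C_0$. Otherwise let $z,z'$ differ only in coordinate $j$, and put $H_n=\log f+\psi_n$. The ratio of the values of the density of $\Pi_x$ at $z'$ and at $z$ is the expectation of
$$
U(x_{n-1})=\exp\{H_n(x_{n-1},z')-H_n(x_{n-1},z)\}
$$
under the slab law of $x_{k+1:n-1}$ with boundary $x$ and final term $H_n(\cdot,z)$. We have $|\log U|\le C_0$ and $\|\delta U\|_1\le e^{C_0}(\Delta+\theta)$. By the $\ell^1$ case of Lemma \ref{lem:slab}(i), the logarithm of this expectation changes by at most $C\rho^{n-1-k}$ when $x$ is replaced by $x'$. This proves the claim.

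Lemma \ref{lem:slab}(ii) now gives $0=\log\Pi_{x'}(e^F)\le\Pi_{x'}(F)+Cd\rho^{2(n-k)}$. As $-\Pi_{x'}(F)$ is the relative entropy of $\Pi_{x'}$ with respect to $\Pi_x$, Pinsker's inequality completes the proof.
\end{proof}

The \emph{ideal step} at time $n$ is Steps 3--4 of Algorithm \ref{alg}, with the window of $\Xi_0$ drawn exactly from $\pi^{k_n}_{n,0}(\cdot\mid x)$. Denote its expectation by $\bar\E_x$. Let $Z$ be the state of $\Xi_K$ at time $k_n+1$, and set
$$
a(x)=\bar\E_x\log W,\qquad Mu(x)=\bar\E_x\,u(Z).
$$

\begin{lem}\label{lem:ideal}
Under Assumption \ref{ass} and (A1)--(A2), there is a constant $\kappa\in[1/2,1)$ such that, for all bounded $u$ and all $q\in\mathbb R$:
\begin{itemize}
\item[i)] $\|\delta Mu\|_2\le\kappa\|\delta u\|_2$, and $\|\delta a\|_2^2\le C\Lambda$ if $n\ge L$.
\item[ii)] $\log\bar\E_x[W^qe^{u(Z)}]\le qa(x)+Mu(x)+C(q^2d/K+\|\delta u\|_2^2)$.
\item[iii)] For every parent, the laws of $(W,\Xi_K)$ in the actual and the ideal step are within TV distance $\varepsilon:=dLe^{-cb}$.
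\end{itemize}
\end{lem}

\begin{proof}
In case (a), apply Lemma \ref{lem:slab} with $F_m=q\psi_n/K$ for $m<K$ and $F_K=u$. This gives i) and ii), since $\rho(1+\vartheta)/(1-\vartheta)<1$. Part iii) follows from Lemma \ref{lem:slab}(iii) applied to indicator functions.

In case (b) the columns are independent, and $W=\prod_jW^j$ with $\osc\log W^j\le2C_0$. Each column kernel contracts TV distance by the factor $1-\alpha$, which gives iii). Consecutive column targets are within TV distance $C/K$, so each column of $\Xi_m$ is within $C/K$ of its target. Under the target, changing $x^j$ changes the law of $x_n^j$ by at most $r^L$ when $n\ge L$. Hence $\delta_ja\le C(r^L+1/K)$.

By \eqref{eq:ais} for one column, the law of $Z^j$ dominates $e^{-2C_0}$ times its law under the final target. Its laws for two values of $x^j$ are thus within TV distance $1-e^{-2C_0}(1-r)$, which completes i).

Finally, $\log W^j$ has $K$ martingale increments, each of range at most $C/K$ by the contraction. Apply Hoeffding's lemma to $\log W$ and the bounded differences inequality to $u(Z)$. The Cauchy--Schwarz inequality then gives ii).
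\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

By the condition on $b$, we may assume that $\varepsilon\le e^{-C_1d}$ for a constant $C_1$ as large as we wish. The other constants in this appendix do not depend on $C_1$.

\subsection{The Feynman--Kac Semigroup}

For a parent path $x$ at time $p-1$, let $Q_pF(x)=\E_x[WF(\Xi_K)]$, and let $\bar Q_p$ be the analogous kernel for the ideal step. Write $Q_{p,n}=Q_{p+1}\cdots Q_n$. Fix $n$ and $\varphi$, and set
$$
h_p=Q_{p,n}1,\qquad \varphi_p=Q_{p,n}\varphi/h_p.
$$
Define $\bar h_p$ and $\bar\varphi_p$ in the same way from $\bar Q$. All four functions depend only on the window at time $p$.

By \eqref{eq:ais} and Bayes' formula, $\delta_{x_0}Q_{0,n}=\mathcal Z_n\pi_n$. The same induction identifies the ideal functions. For $p<n$ and $k=k_{p+1}$, $\bar h_p$ is the function $\bar h(x_k)$ of Lemma \ref{lem:forget}, and $\bar\varphi_p=\Pi_{x_k}(\varphi)$. Both are constant if $k=0$, because $x_0$ is fixed. Otherwise $k=p+1-L$. Therefore
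\begin{equation}\label{eq:bar}
\|\delta\log\bar h_p\|_2\le C\sqrt\Lambda,\qquad
\sum_{p=1}^n\osc\bar\varphi_p\le C\sqrt\Lambda\,\|\varphi\|_\infty .
\end{equation}

\begin{lem}\label{lem:pert}
If $C_1$ is large enough, then $\osc\log(h_p/\bar h_p)\le1$ for all $p\le n$, and $\sum_{p=1}^n\osc\varphi_p\le2\sum_{p=1}^n\osc\bar\varphi_p$.
\end{lem}

\begin{proof}
Regard $Q_p$ and $\bar Q_p$ as kernels from one window to the next. Put $D=2C_0d$ and $\tau=\tanh(D/4)$, so that $1-\tau\ge e^{-D/2}$. We have $\osc\log W\le D$ and $\osc\log c_p\le D$. The boundary enters the window density only through one factor $f$ and the normalization. So the log-ratio of two rows of $\bar Q_p$ has oscillation at most $D$, and $\osc\log\bar h_p\le2D$.

Let $o_p=\osc\log(h_p/\bar h_p)$, so that $o_n=0$. If $o_p\le1$, then $\osc\log(Wh_p)\le3D+1$, and Lemma \ref{lem:ideal}(iii) gives
$|Q_ph_p/\bar Q_ph_p-1|\le\varepsilon e^{3D+1}$. By \eqref{eq:birk},
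$$
o_{p-1}\le\tau o_p+4\varepsilon e^{3D+1}.
$$
Backward induction gives $o_p\le4\varepsilon e^{3D+1}/(1-\tau)\le\varepsilon e^{Cd}\le1$ for all $p$.

Define Markov kernels by $R_pF=Q_p(h_pF)/h_{p-1}$ and $\bar R_pF=\bar Q_p(\bar h_pF)/\bar h_{p-1}$. Then $\varphi_{p-1}=R_p\varphi_p$ and $\bar\varphi_{p-1}=\bar R_p\bar\varphi_p$. Reweighting two laws by $Wh_p$ multiplies their TV distance by at most $2e^{3D+1}$, and replacing $h_p$ by $\bar h_p$ costs at most $o_p$. So corresponding rows of $R_p$ and $\bar R_p$ are within TV distance $\varepsilon'=\varepsilon e^{Cd}$.

By \eqref{eq:tanh}, any two rows of $\bar R_p$ are within distance $\tau$. Choose $C_1$ so that $4\varepsilon'\le1-\tau$. Then any two rows of $R_p$ are within distance $(1+\tau)/2$, and
$$
\osc(\varphi_{p-1}-\bar\varphi_{p-1})\le\frac{1+\tau}2\osc(\varphi_p-\bar\varphi_p)+\frac{1-\tau}2\osc\bar\varphi_p.
$$
Summing, and using $\varphi_n=\bar\varphi_n$, we get $\sum_p\osc(\varphi_p-\bar\varphi_p)\le\sum_p\osc\bar\varphi_p$.
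\end{proof}

\subsection{Concentration under Repeated Selection}

Given the past, the $N$ pairs (weight, path) at time $p$ are independent with a common law, which we denote by $\nu_p$.

\begin{lem}\label{lem:pair}
If $C_1$ is large enough, then for all $N$ and $1\le p\le n$,
\begin{equation}\label{eq:chi}
\E\Big[\frac{\nu_p(W^2h_p^2)}{\nu_p(Wh_p)^2}\Big]\le e^{C\Lambda}.
\end{equation}
Moreover, with $Q_p^{(2)}F(x)=\E_x[W^2F(\Xi_K)]$, we have pointwise, for $0\le t<p$,
\begin{equation}\label{eq:chi2}
Q_{t,p-1}1\cdot Q_{t,p-1}Q_p^{(2)}(h_p^2)\le e^{C\Lambda}h_t^2.
\end{equation}
\end{lem}

\begin{proof}
For a function $u$ of the state at time $k_p+1$ and a function $v$ of the state at time $k_{p+1}$, define
$$
S_p(q,u)=\log\E\big[\nu_p(W^qe^u)\,\nu_p(W^{-q}e^{-u})\big],\qquad
T_p(v)=\log\E\big[\pi_p^N(e^v)\,\pi_p^N(e^{-v})\big].
$$
If $p<L$, then $k_{p+1}=0$ and $T_p\equiv0$. If $p\ge L$, then $k_{p+1}=k_p+1$. The quantity $T_p(v)$ is the log-exponential moment of the difference between the values of $v$ at two draws from $\pi_p^N$. In particular $T_p(v/2)\le T_p(v)/2$ by Jensen's inequality.

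Put $q_0=2/(1-\kappa)$. By Lemma \ref{lem:ideal}(i) and \eqref{eq:bar}, we can choose $\Gamma=C\sqrt\Lambda$ so that $\|\delta(2\log\bar h_p)\|_2\le\Gamma/2$ for all $p$, and $\|\delta(q_0a)\|_2\le\Gamma/2$ at all times $p\ge L$. Let
$$
T_p^*=\sup\{T_p(v):\|\delta v\|_2\le\Gamma\}.
$$

\emph{Mutation.} Let $|q|\le q_0$ and $\|\delta u\|_2\le2\Gamma$. Since $\Lambda\le3d$, we have $\osc(q\log W+u)\le Cd$. By Lemma \ref{lem:ideal}(iii), for large $C_1$ the actual expectation of $W^qe^u$ is at most twice the ideal one. Apply Lemma \ref{lem:ideal}(ii) with both signs and average over the parent, which has law $\pi^N_{p-1}$. This gives
\begin{equation}\label{eq:mut}
S_p(q,u)\le C\Lambda+T_{p-1}(qa+Mu).
\end{equation}

\emph{Selection.} Let $p\ge L$, and let $\eta$ be the unweighted empirical measure of the pairs at time $p$. As $1/\eta(W)\le\eta(1/W)$,
$$
\pi_p^N(e^v)\,\pi_p^N(e^{-v})\le\eta(We^v)\,\eta(We^{-v})\,\eta(1/W)^2.
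$$
Take four independent draws from $\eta$, and write $v_i$ and $\ell_i$ for the values of $v$ and $\log W$ at draw $i$. The expectation of the right side is
$$
\E\exp\{(v_1-v_2)+(\ell_1-\ell_3)+(\ell_2-\ell_4)\}.
$$
For any bounded $F$ we have $\nu_p(e^F)\nu_p(e^{-F})\ge1$, and so
$$
\E\, e^{F_1-F_2}=\frac1N+\Big(1-\frac1N\Big)\E\big[\nu_p(e^F)\nu_p(e^{-F})\big]\le\E\big[\nu_p(e^F)\nu_p(e^{-F})\big].
$$
H\"older's inequality with exponents $1/\kappa$, $q_0$, $q_0$ now yields
\begin{equation}\label{eq:sel}
T_p(v)\le\kappa\,S_p(0,v/\kappa)+(1-\kappa)\,S_p(q_0,0).
\end{equation}

\emph{Closing the recursion.} If $\|\delta v\|_2\le\Gamma$, then $\|\delta(v/\kappa)\|_2\le2\Gamma$ and $\|\delta(Mv/\kappa)\|_2\le\Gamma$. Also $T_{p-1}(q_0a)\le T^*_{p-1}/2$. Inserting \eqref{eq:mut} into \eqref{eq:sel} gives
$$
T_p^*\le C\Lambda+\frac{1+\kappa}2\,T^*_{p-1}.
$$
Since $T_0^*=0$, it follows that $T_p^*\le C\Lambda$ for all $p$.

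By Jensen's inequality, $\nu_p(Wh_p)^{-2}\le\nu_p(W^{-2}h_p^{-2})$. By Lemma \ref{lem:pert} and \eqref{eq:mut}, the logarithm of the left side of \eqref{eq:chi} is therefore at most
$$
2+S_p(2,2\log\bar h_p)\le C\Lambda+T^*_{p-1}\le C\Lambda.
$$

For \eqref{eq:chi2}, fix a path $x$ at time $t$. Repeat the argument from time $t$, with $\pi_s^N$ replaced by the deterministic measure $Q_{t,s}(x,\cdot)/Q_{t,s}1(x)$ and with $\eta=\nu_s$ at each time $s>t$. Both \eqref{eq:mut} and \eqref{eq:sel} remain valid, and $T_t^*=0$. For this flow, \eqref{eq:chi} is exactly \eqref{eq:chi2} at $x$.
\end{proof}

\subsection{Completion of the Proof}

\emph{Part i).} We use the telescoping decomposition of \cite{dmg}:
$$
\pi_n^N(\varphi)-\pi_{(n)}(\varphi)=\sum_{p=1}^n\Big\{\frac{\pi_p^N(h_p\varphi_p)}{\pi_p^N(h_p)}-\frac{\pi_{p-1}^N(h_{p-1}\varphi_{p-1})}{\pi^N_{p-1}(h_{p-1})}\Big\}.
$$
Given the past, the $p$th term is the error of self-normalized importance sampling with $N$ draws from $\nu_p$, weight function $Wh_p$ and test function $\varphi_p$. By \cite[Theorem 2.1]{apss}, with proposal $\nu$, weight function $\omega$ and a test function bounded by one, this method has MSE at most $4\nu(\omega^2)/(N\nu(\omega)^2)$. After centring $\varphi_p$, \eqref{eq:chi} shows that the $p$th term has $L^2$ norm at most $e^{C\Lambda}N^{-1/2}\osc\varphi_p$. Minkowski's inequality, Lemma \ref{lem:pert} and \eqref{eq:bar} give i).

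\emph{Part ii).} We expand over coalescence times, as in \cite{cdg}. Let $\gamma_p=\mathcal Z_p^N\pi_p^N$. Given the past, $\gamma_p(F)$ has mean $\gamma_{p-1}(Q_pF)$, which proves unbiasedness. For $F,F'\ge0$, the conditional mean of $\gamma_p(F)\gamma_p(F')$ is at most
$$
\gamma_{p-1}(Q_pF)\,\gamma_{p-1}(Q_pF')+N^{-1}\gamma_{p-1}(1)\,\gamma_{p-1}\big(Q_p^{(2)}(FF')\big).
$$
Write $\mathcal D_t(F)=\E[\gamma_{t-1}(1)\gamma_{t-1}(Q_t^{(2)}F)]$. Iterating on the first term gives
\begin{equation}\label{eq:coal}
\E[\gamma_p(F)\gamma_p(F')]\le Q_{0,p}F\cdot Q_{0,p}F'+\frac1N\sum_{t=1}^p\mathcal D_t\big(Q_{t,p}F\cdot Q_{t,p}F'\big).
\end{equation}
Let $B_p=\mathcal Z_n^2+N^{-1}\sum_{t=1}^p\mathcal D_t(h_t^2)$, and recall that $h_0=\mathcal Z_n$. Use \eqref{eq:coal} at time $p-1$ with $F=1$ and $F'=Q_p^{(2)}(h_p^2)$. By \eqref{eq:chi2}, this gives $\mathcal D_p(h_p^2)\le e^{C\Lambda}B_{p-1}$, and hence $B_p\le(1+e^{C\Lambda}/N)B_{p-1}$. Finally, \eqref{eq:coal} at time $n$ with $F=F'=1$ gives $\E[(\mathcal Z_n^N)^2]\le B_n$. \qed

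\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Part i) adapts the integration by parts argument that bounds the overlap in spin glass models; see \cite{tal}. Since $\theta=0$, we can write $\psi_p=\sum_j\psi_p^j$. Adding constants does not affect the normalized weights, so we take $\psi_p^j\in[-2C_0,0]$. Under any window target, each single variable $x_t^j$ has a density between $e^{-2C_0}$ and $e^{2C_0}$ with respect to $\mu$. Variances under such a law are thus comparable with variances under $\mu$.

Fix $n>L$. Let $\mathcal G$ be generated by the algorithm up to time $n-1$, excluding the last sweep at that time, and by the parent indices chosen at time $n$. The weights at time $n-1$ do not involve the last sweep. Given $\mathcal G$, the columns produced by that sweep are therefore independent exact draws from their targets.

\emph{Part i).} Let $\zeta^{ij}$ consist of column $j$ of particle $i$ at the end of time $n-1$, together with the evolution of coordinate $j$ in all its children during time $n$. Given $\mathcal G$, the $\zeta^{ij}$ are independent. Let $Z^{ij}$ be the entry of the parent's column at time $n-L$, which becomes the children's boundary. Set
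$$
v_j=\Var_\mu(\log c_n^j),\qquad U^{ij}=\log c_n^j(Z^{ij})-\E[\log c_n^j(Z^{ij})\mid\mathcal G].
$$
Then $|U^{ij}|\le2C_0$, and its conditional variance lies between $cv_j$ and $Cv_j$.

The weight of a child $o$ of $i$ is $\prod_jW_o^j$, where $W_o^j\in\mathcal I=[e^{-2C_0},1]$. Given the parent's column, $W_o^j$ is a product of $K$ independent factors, each in $[e^{-2C_0/K},1]$. If $b\ge1$, its mean is $c_n^j(Z^{ij})$ by \eqref{eq:ais}. If $b=0$, only the law of the first factor is different. In both cases,
\begin{equation}\label{eq:mom}
\big|\E[W_o^j-c_n^j(Z^{ij})\mid\mathcal G,Z^{ij}]\big|\le\frac CK,\qquad
\E\big[(W_o^j-c_n^j(Z^{ij}))^2\mid\mathcal G,Z^{ij}\big]\le\frac CK.
\end{equation}
Write $w^i=w_n^i$. We claim that
\begin{equation}\label{eq:ibp}
\E[U^{ij}w^i]\ge\big(cv_j-C\sqrt{v_j}/K\big)\,\E[w^i(1-w^i)].
\end{equation}
Condition on $\mathcal G$ and on all the variables $\zeta$ other than $\zeta^{ij}$. If $i$ has no children or has all of them, both sides receive a zero contribution. Otherwise $w^i=\Phi(Y)$, where $\Phi(y)=ty/(1+ty)$ for a fixed $t>0$, and $Y$ is a fixed convex combination of the $W_o^j$ over the children of $i$. By convexity, $Y$ also satisfies \eqref{eq:mom}.

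Put $\sigma=\Phi(1)(1-\Phi(1))$. On $\mathcal I$, the function $y\Phi'(y)=\Phi(y)(1-\Phi(y))$ lies between $c\sigma$ and $C\sigma$, and $|\Phi''|\le C\sigma$. By Taylor's formula, the conditional mean of $\Phi(Y)$ given $Z^{ij}$ is within $C\sigma/K$ of $\Phi(c_n^j(Z^{ij}))$. The map $s\mapsto\Phi(e^s)$ has slope at least $c\sigma$ on $\log\mathcal I$. Hence the covariance of $\log c_n^j(Z^{ij})$ and $\Phi(c_n^j(Z^{ij}))$ is at least $c\sigma v_j$. The conditional mean of $U^{ij}w^i$ is thus at least $c\sigma v_j-C\sigma\sqrt{v_j}/K$. Since $\sigma$ is within constant factors of $w^i(1-w^i)$, this proves \eqref{eq:ibp}.

The bound in i) is trivial, after enlarging its constant, unless $V_n$ exceeds a large constant multiple of $\log(2N)$. Assume that it does, and put $U^i=\sum_jU^{ij}$. As $\sum_j\sqrt{v_j}/K\le\sqrt{V_n}$, summing \eqref{eq:ibp} over $i$ and $j$ gives
$$
cV_n\,\E\Big[1-\sum_i(w^i)^2\Big]\le\E\sum_iw^iU^i\le\E\max_iU^i.
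$$
For $0<\lambda\le1$, conditional independence and boundedness give $\E e^{\lambda U^i}\le e^{C\lambda^2V_n}$. So $\E\max_iU^i\le\lambda^{-1}\log N+C\lambda V_n$. The choice $\lambda=(\log(2N)/V_n)^{1/2}$ proves i).

\emph{Part ii).} Let $n=L+1$. Let $N_i$ be the number of children of particle $i$, and put $\Upsilon=N^{-1}\sum_iN_i^2$. At time $L$ all particles have the boundary $x_0$. Each log-weight at that time is the sum of a term in $[-2C_0d/K,0]$ and of $d(K-1)$ independent terms of range at most $2C_0/K$. The laws of these independent terms are the same for all particles. Let $\eta$ be the unweighted empirical measure at time $L$. Since $K\ge d$, multinomial sampling and Hoeffding's lemma give
$$
\E\Upsilon\le1+\E\big[\eta(W^2)/\eta(W)^2\big]\le1+\E\big[\eta(W^2)\eta(W^{-2})\big]\le C.
$$

By the Cauchy--Schwarz inequality, at least $N/\Upsilon$ particles have children. Given $\mathcal G$, the particles at time $L$ are independent and identically distributed. The same is then true of the weights of any fixed choice of one child from each nonempty family. Comparing a given child with one child from each other family shows, by symmetry, that its normalized weight has conditional mean at most $\Upsilon/N$. Hence
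$$
\E\Big[\sum_iN_iw^i\Bigm|\mathcal G\Big]\le\Upsilon^2,\qquad\text{and so}\qquad \E\Big[\Big(\sum_iN_iw^i\Big)^{1/2}\Big]\le C.
$$
Thus $\sum_iN_iw^i\le C'$ with probability at least $3/4$, for a constant $C'$. If the constant $c$ in the hypothesis is small, part i) gives $\max_iw^i\ge\sum_i(w^i)^2\ge1/2$ with probability at least $3/4$. On both events, a family of at most $2C'$ particles carries at least half of the weight. So with probability at least $1/2$, the squares of the individual normalized weights at time $n$ sum to at least $1/(8C')$.

Finally, condition on everything except the last sweep at time $n$. The weights are then fixed, and the values of $\varphi$ at the particles are independent with variances at least $c\Var_\mu(\varphi)$. The MSE is at least the expected conditional variance of $\pi_n^N(\varphi)$, which is at least $c\Var_\mu(\varphi)/(16C')$. \qed

\end{document}
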